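# Invariant Attention Beyond the Reach: Clustering under Band-Limited Gaussian Noise and an Exact Stability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant attention replaces each image by a weighted mean of optimally aligned images. Its original guarantee covers one class whose diameter is a small fraction of the reach of the transformation manifolds. We analyze the same iteration, with exact minimization, on rigidly moved copies of $K$ fixed templates that are band-limited, asymmetric and of positive integral. The images carry windowed Gaussian noise of bandwidth $\Omega\to\infty$ and level $s/\Omega$, and their number is a sufficiently large power of $\Omega$. Such data violate the reach hypothesis for every $s>0$. For a suitable range of kernel widths, we prove an exact threshold at $s\Lambda=1$, where $\Lambda$ is an explicit function of the template and the window. Below it, the iteration collapses each class and recovers its template in $H^1$ for at least $\Omega$ layers. With one class, it has unique means at all layers and converges cubically. Above it, the first-layer mean is unstable and has $H^1$ error bounded away from zero.

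## 1 Introduction

The group $G=\mathrm{SE}(2)$ acts on real images $v\in H=L^2(\mathbb R^2)$ by $gv=v\circ g^{-1}$. Put $d(v,v')=\inf_g\|gv-v'\|$. One layer of invariant attention [IA] maps $v_1,\dots,v_n$ to the *invariant means*

$$v_j^+\in\arg\min_{\mu\in H}\varphi_j(\mu),\qquad \varphi_j(\mu)=\sum_iW_{ij}\,d^2(\mu,v_i),\qquad W_{ij}=\frac{e^{-\beta d^2(v_i,v_j)}}{\sum_l e^{-\beta d^2(v_l,v_j)}}.\tag{1.1}$$

Theorems D.1 and E.1 of [IA] state that these means are unique up to $G$, and that distances contract linearly, when the diameter $R$ of the data satisfies $R<c\rho_{\min}$ and $\beta<c'/R^2$. The proof takes $c<1/12$, and $\rho_{\min}$ is at most the reach of each data orbit.

Fine-scale noise defeats this hypothesis, because it both separates the orbits and increases their curvature. We give a different analysis for such data, with three gains.

- **No reach hypothesis.** We obtain uniqueness and contraction for data with $R\ge(\sqrt2-o(1))\rho_{\min}$.
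- **Several classes.** We cluster $K$ classes, whose separation may be any fixed fraction of their diameter, provided $n$ is large enough.
- **An exact constant.** An explicit condition $s\Lambda<1$ replaces $R<c\rho_{\min}$. Stability of the mean and $H^1$ recovery both fail when $s\Lambda>1$.

**Scope.** The results are asymptotic, concern the Gaussian model of Section 2, and assume exact minimization in (1.1). They do not contain the deterministic statement of [IA] as a special case. For $K\ge2$ the guarantee lasts for polynomially many layers. The threshold concerns the means: the labels alone can be read from pairwise distances for every $s$. We do not treat $s\Lambda=1$.

**Related Work.** Generic uniqueness of sample means is proved for finite orthogonal groups by Mixon et al. (2026), and is studied on manifolds by Groisser et al. (2023). Devilliers et al. (2016) show that the mean is biased, and Miolane et al. (2016) expand the bias for small noise in fixed dimension. Bigot and Charlier (2010) obtain consistency by smoothing before alignment.

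That alignment can reinforce noise is well known in electron microscopy (Stewart and Grigorieff, 2004); see Yin and Ling (2026) for Procrustes problems. Our threshold locates the onset of this effect for the global minimizer. The thresholds in [TST] concern different questions, namely recovery of cyclic shifts and tightness of a relaxation.

Without the group, (1.1) is Gaussian blurring mean shift, for which cubic rates are known (Carreira-Perpiñán, 2006; Yamasaki and Tanaka, 2024). Our treatment of the later layers follows the plan of [IA], comparing two means through the difference of their weights.

## 2 Overview of Theoretical Analysis

**Data and Assumptions.** Fix templates $\theta_1,\dots,\theta_K$. Each is a Schwartz function with compactly supported Fourier transform, positive integral and trivial stabilizer in $G$. If $K\ge2$, assume $\Delta=\min_{a\ne a'}d(\theta_a,\theta_{a'})>0$.

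Fix a nonzero real window $\chi\in C_c^\infty(\mathbb R^2)$ and a number $s>0$. Let $P$ be the projection onto frequencies $|\omega|\le\Omega$. It commutes with $G$, and it fixes the templates for large $\Omega$. The data are

$$v_i=g_i^0(\theta_{[i]}+z_i),\qquad z_i=\sigma P(\chi Z_i),\qquad \sigma=s/\Omega.\tag{2.1}$$

Here $\theta_{[i]}$ is the template of image $i$, and the $Z_i$ are independent standard white noises, so that $\langle z_i,u\rangle=\sigma Z_i(\chi Pu)$. The poses $g_i^0$ are arbitrary. Since (1.1) depends only on orbits, we take them to be the identity. The noise energy is the constant

$$\nu=\mathbb E\|z_i\|^2=s^2\|\chi\|^2/(4\pi).$$

Put $\ell=e^{-\beta\Delta^2}$ if $K\ge2$, and $\ell=0$ if $K=1$. For fixed $b>0$ and $\delta\in(0,1/12]$, assume that each class has at least $n/b$ members and that

$$\Omega^{2+2\delta}\le n\le\Omega^b,\qquad 0\le\beta\le b\log\Omega,\qquad \max\{\ell,\ e^{2\beta\nu}/n\}\le\Omega^{-1-\delta}.\tag{2.2}$$

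For $K=1$, every bounded $\beta$ qualifies. For $K\ge2$ and any $\Delta$, one may take $\beta=(1+\delta)\Delta^{-2}\log\Omega$ and let $n$ be a sufficiently large power of $\Omega$.

**The Threshold Constant.** Infinitesimal rigid motions are vector fields $\xi(x)=a+a'x^\perp$. For a template $\theta$, define

$$\Lambda(\theta)=\max_{\xi\ne0}\frac{\sup_x|\chi(x)\xi(x)|}{\|\xi\cdot\nabla\theta\|}.\tag{2.3}$$

This is finite because $\theta$ has no symmetry. Informally, $\sigma\Lambda$ is the largest displacement error made in registering one noisy image. Thus $s\Lambda=\sigma\Lambda\Omega$ measures that error in radians of the finest noise wavelength.

**Conventions.** Constants $c,C>0$ depend only on the templates and on $\chi,s,b,\delta$, and $\Omega$ is large. The symbol $\tilde O$ also hides powers of $\log\Omega$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability smaller than every power of $\Omega$. By (2.2), union bounds over images and pairs of images preserve this property.

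**Local Coordinates.** Given $\theta$, choose a basis $\xi_1,\xi_2,\xi_3$ such that, with $A_k=-\xi_k\cdot\nabla$, the images $A_k\theta$ are orthonormal. For $t\in\mathbb R^3$ put $A_t=\sum t_kA_k$, and let $e^t\in G$ be the corresponding exponential. Inner products $\langle gv,v'\rangle$ tend to zero as $g\to\infty$. This has two consequences.

- **(G1)** If $\|g\theta-\theta\|\le\epsilon$ with $\epsilon$ small, then $g=e^t$ with $|t|\le2\epsilon$. Indeed, the stabilizer is trivial and $\|e^t\theta-\theta\|\sim|t|$.
- **(G2)** If a function is uniformly within $o(1)$ of $g\mapsto\langle g\theta_a,\theta_{a'}\rangle$, its maximizers lie in a fixed compact set. Indeed, this correlation has positive integral over translations, hence positive supremum.

## 3 Main Results

All three statements assume the model of Section 2, including (2.2). The first concerns the first layer. It measures the stability of the mean through the set of near-minimizers

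$$\mathcal M_j=\{\mu\in H:\ \varphi_j(\mu)\le\inf\varphi_j+\Omega^{-2-\delta/2}\}.$$

**Theorem 3.1 (Threshold for the Invariant Mean).** *The following holds w.o.p. for all $j$, with $\theta=\theta_{[j]}$. The function $\varphi_j$ has a minimizer $\mu_j$, which is unique up to $G$.*

*(a) If $s\Lambda(\theta)<1$, then $d(\mu_j,\theta)=\tilde O(\Omega^{-1-\delta})$, and every $\mu\in\mathcal M_j$ satisfies $d(\mu,\theta)\le C\Omega^{-1-\delta/4}$.*

*(b) If $s\Lambda(\theta)>1$, then $\inf_g\|g\mu_j-\theta\|_{H^1}\ge c$, and some $\mu\in\mathcal M_j$ satisfies $d(\mu,\mu_j)\ge c/\Omega$.*

In case (a), the diameter of $\mathcal M_j$ is at most a constant times the square root of the tolerance, as for a strongly convex function. In case (b), no inequality $\varphi_j(\mu)\ge\varphi_j(\mu_j)+c\,d^2(\mu,\mu_j)$ holds with $c$ independent of $\Omega$. Quadratic growth of this kind is what drives both proofs in [IA].

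Let $v_j^{(p)}$ be the features after $p$ layers. Let $R_p$ be the largest distance $d$ between two of them in the same class.

**Theorem 3.2 (Clustering).** *Suppose $s\Lambda(\theta_a)<1$ for all $a$. Then w.o.p. all minimizers in (1.1) exist. For every choice of them, and for $1\le p\le\Omega^{-\delta}/\ell$,*

$$\inf_g\|gv_j^{(p)}-\theta_{[j]}\|_{H^1}\le C\Omega^{-\delta/2},\qquad R_p=\tilde O(\Omega^{-1-\delta}),\tag{3.1}$$

*and all $j,k$ in the same class satisfy*

$$d\big(v_j^{(p+1)},v_k^{(p+1)}\big)\le6\beta R_p^2\;d\big(v_j^{(p)},v_k^{(p)}\big)+C\ell.\tag{3.2}$$

*This range of $p$ always includes $1\le p\le\Omega$.*

*If $K=1$, the range includes all $p\ge1$, every mean at every layer is unique up to $G$, and $R_{p+1}\le6\beta R_p^3$. The features then converge to a single orbit at distance $\tilde O(\Omega^{-1-\delta})$ from the template.*

The constant $1$ cannot be raised. If some $s\Lambda(\theta_a)>1$, Theorem 3.1(b) contradicts (3.1) at $p=1$. If moreover $K=1$ and $\beta=0$, the features are stationary after one layer, so (3.1) fails at every depth.

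**Proposition 3.3 (Failure of the Reach Hypothesis).** *For every $s>0$, w.o.p. $R_0=\sqrt{2\nu}+o(1)$, while each data orbit has reach at most $\sqrt\nu+o(1)$.*

## 4 Estimating Noise and Weights

Write $M_i(u)=\sup_{g\in G}|\langle z_i,gu\rangle|$.

**Lemma 4.1.** *For fixed $u\in H$, the variable $M_i(u)$ has sub-Gaussian norm at most $C\sigma\sqrt{\log\Omega}\,\|u\|$.*

**Proof.** We may assume $u=Pu$ and $\|u\|=1$. Let $X(g)=Z_i(\chi gu)$. Its right-invariant derivatives are $D_kX(g)=Z_i(\chi A_kgu)$. Both $X(g)$ and $\Omega^{-1}D_kX(g)$ have variance at most $CS(g)^2$, where

$$S(g)^2=\|\chi gu\|^2+\Omega^{-2}\|\chi\nabla gu\|^2.$$

We have $S\le C$, and integrating over translations gives $\int_GS^2\le C$.

Apply the embedding $W^{1,4}\subset L^\infty$ and Hölder's inequality on three-dimensional balls of radius $1/\Omega$. For $q\ge4$ this gives

$$\sup_G|X|^q\le C^q\Omega^3\int_G\big(|X|^q+\Omega^{-q}|DX|^q\big).$$

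Hence $(\mathbb E\sup|X|^q)^{1/q}\le C\sqrt q\,\Omega^{3/q}$. Use this bound for $q\ge\log\Omega$, and monotonicity of moments for smaller $q$. ■

**Lemma 4.2.** *The following hold w.o.p. for all $i\ne j$.*

1. *$\|z_i\|^2=\nu+\tilde O(\sigma)$ and $\|\nabla z_i\|\ge c\Omega$. For any fixed $N$, also $\|A_{k_1}\cdots A_{k_N}z_i\|\le C_N\Omega^N$.*
2. *$M_i(u)=\tilde O(\sigma)$ when $u$ is $z_j$, a template $\theta$, or one of the $A_kA_l\theta$.*
3. *$d^2(v_i,v_j)=2\nu+d^2(\theta_{[i]},\theta_{[j]})+\tilde O(\sigma)$.*
4. *Let $I$ be the class of $j$ with $j$ removed, and let $m=|I|$. Then $W_{ij}=(1+\tilde O(\sigma))/m$ for $i\in I$, and $\sum_{i\notin I}W_{ij}\le C\Omega^{-1-\delta}$.*

**Proof.** The adjoint of $T=A_{k_1}\cdots A_{k_N}P\chi$ is a finite sum of operators $\chi_\alpha\partial^\alpha P$ with $|\alpha|\le N$ and $\chi_\alpha\in C_c^\infty$. So $\|T\|_{\rm op}=O(\Omega^N)$ and $\|T\|_{\rm HS}=O(\Omega^{N+1})$. Moreover $\|P\chi\|_{\rm HS}^2=\Omega^2\|\chi\|^2/(4\pi)$ and $\|\nabla P\chi\|_{\rm HS}\asymp\Omega^2$. Gaussian concentration gives $\|TZ_i\|=\|T\|_{\rm HS}+\tilde O(\|T\|_{\rm op})$, which proves part 1.

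Part 2 follows from Lemma 4.1 after conditioning on $z_j$. For part 3, insert parts 1 and 2 into

$$d^2(v_i,v_j)=\|v_i\|^2+\|v_j\|^2-2\sup_g\langle v_i,gv_j\rangle.$$

By part 3, the unnormalized weight equals $e^{-2\beta\nu}(1+\tilde O(\sigma))$ on $I$. It is at most $2\ell e^{-2\beta\nu}$ on other classes, and it equals $1$ at $i=j$. Part 4 now follows from (2.2). ■

**Proof of Proposition 3.3.** Lemma 4.2(3) gives $R_0$. Let $y$ be a point of $Gv_i$ nearest to $\theta=\theta_{[i]}$. Then $\theta-y$ is normal to the orbit, and $\|\theta-y\|\le\|z_i\|$. If the orbit has reach $\rho>0$, its second fundamental form is bounded by $1/\rho$ (see [IA, Appendix B]). For $a=1,2$ we therefore have

$$\|\partial_ay\|^2-\langle\partial_a\theta,\partial_ay\rangle=\langle\theta-y,\partial_a^2y\rangle\le\|z_i\|\,\|\partial_ay\|^2/\rho.$$

Summing over $a$ gives $\|z_i\|/\rho\ge1-\|\nabla\theta\|/\|\nabla v_i\|=1-o(1)$. ■

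## 5 Proof of the Threshold for the Invariant Mean

Fix $j$. Write $\varphi=\varphi_j$, $W_i=W_{ij}$, $\theta=\theta_{[j]}$ and $\Lambda=\Lambda(\theta)$, and take $I,m$ from Lemma 4.2. Set $r=\Omega^{-2/5}$ and $\tau=\Omega^{-1/6}$. The *inside region* is $\theta+\mathcal B$, where

$$\mathcal B=\{u\in PH:\ \|u\|\le r,\ \ u\perp A_k\theta\text{ for }k=1,2,3\}.$$

Perturbing the template by $u$ costs $\|u\|^2$. It also lets each image choose a pose in which its noise correlates with $u$. We now define this gain.

Let $\Pi$ be the orthogonal projection onto the span of the $\chi A_k\theta$, and let $(f_k)\subset C_c^\infty$ be an orthonormal basis of that span. For a white noise $Z$, put

$$\zeta=\big(\sigma Z(\chi A_k\theta)\big)_{k\le3},\qquad Y_t(u)=\sigma Z\big((1-\Pi)\chi(e^tu-u)\big),$$

$$\Gamma(u)=\max_{|t|\le\tau}\Big\{\zeta\cdot t-\tfrac12|t|^2+Y_t(u)\Big\}-\max_{|t|\le\tau}\Big\{\zeta\cdot t-\tfrac12|t|^2\Big\},\qquad \Phi(u)=2\,\mathbb E\,\Gamma(u).$$

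A subscript $i$ means that $Z=Z_i$. The centered Gaussian process $Y$ is independent of $\zeta$ and linear in $u$, so $\Phi(-u)=\Phi(u)$.

Put $L(u)=\max_{|t|\le\tau}|Y_t(u)|$. Then $|\Gamma(u)-\Gamma(u')|\le L(u-u')$. By Lemma 4.1, $L(u)$ has sub-Gaussian norm $\tilde O(\sigma\|u\|)$ for $u\in PH$. In particular,

$$|\Phi(u)|=\tilde O(\sigma\|u\|).\tag{5.1}$$

Finally, let $Q(u)=\sum_k\|\chi A_ku\|^2$. Definition (2.3) is equivalent to

$$\Lambda^2=\max_{x,\ |\omega_0|=1}\ \chi(x)^2\sum_k(\xi_k(x)\cdot\omega_0)^2.\tag{5.2}$$

Hence $\sigma^2Q(u)\le\sigma^2\Lambda^2\|\nabla u\|^2\le(s\Lambda)^2\|u\|^2$ on $PH$.

**Proof of Theorem 3.1.** Existence and uniqueness are Lemmas 5.5 and 5.6 below.

Let $\mu\in\mathcal M_j$. Since $\varphi(\mu)=\varphi(P\mu)+\|\mu-P\mu\|^2$, we have $P\mu\in\mathcal M_j$ and $\|\mu-P\mu\|\le\Omega^{-1-\delta/4}$, and minimizers lie in $PH$. So assume $\mu\in PH$. By Lemma 5.1, $d(\mu,\theta)<r$. After aligning $\mu$ optimally with $\theta$, we can write $\mu=\theta+u$ with $u\in\mathcal B$ and $\|u\|=d(\mu,\theta)$.

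*(a)* Lemmas 5.2 and 5.3 give

$$\big(1-(s\Lambda)^2-C\tau\big)\|u\|^2\le\varphi(\mu)-\varphi(\theta)+\tilde O\big(\Omega^{-1-\delta}\|u\|+\Omega^{-2-2\delta}\big).$$

The difference $\varphi(\mu)-\varphi(\theta)$ is at most $\Omega^{-2-\delta/2}$, and it is nonpositive for a minimizer. Both bounds follow.

*(b)* Let $\mu$ be a minimizer. Lemma 5.2 and (5.1) give $\|u\|=\tilde O(\sigma)$. The error in Lemma 5.2 is therefore $\tilde O(\Omega^{-2-\delta})$ at $u$, at $-u$, and at the point $u_0$ of Lemma 5.4. As $\Phi$ is even, $\theta-u\in\mathcal M_j$.

Comparison with $u_0$ gives $\Phi(u)\ge\|u\|^2+c\sigma^2$. By Lemma 5.3 and the bound $Q(u)\le C\|\chi\nabla u\|^2$,

$$\|\chi\nabla u\|\ge c\,(1+\Omega\|u\|).\tag{5.3}$$

Suppose $\|g\mu-\theta\|_{H^1}=\epsilon$. Then $\|u\|\le\epsilon$, so $\|g^{-1}\theta-\theta\|\le2\epsilon$. The template has fixed bandwidth, so $\|\nabla(g^{-1}\theta-\theta)\|\le C\epsilon$. Thus $\|\nabla u\|\le C\epsilon$, and (5.3) forces $\epsilon\ge c$.

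It remains to separate $\theta+u$ from $\theta-u$. Suppose $D=\|g(\theta+u)-(\theta-u)\|\le1/\Omega$. By (G1), $g=e^t$ with $|t|=o(1)$. Since $u\perp A_t\theta$, the inner product of $g(\theta+u)-(\theta-u)$ with $A_t\theta$ is $(1+o(1))|t|^2$. Hence $|t|\le2D$ and $\|e^tu+u\|\le3D$. Therefore

$$2\|\chi\nabla u\|\le\|\chi\nabla(e^tu+u)\|+\|\chi\nabla(e^tu-u)\|\le C\Omega D+C|t|\Omega^2\|u\|\le C\Omega D\,(1+\Omega\|u\|).$$

Together with (5.3), this gives $D\ge c/\Omega$. ■

### 5.1 Excluding the Outside Region

**Lemma 5.1.** *W.o.p., every $\mu$ with $d(\mu,\theta)\ge r$ satisfies $\varphi(\mu)\ge\varphi(\theta)+r^2/4$.*

**Proof.** Expand the square and use Lemma 4.2(1,2). Uniformly over signs and over $g_i\in G$, this gives $\|m^{-1}\sum_I\pm g_iz_i\|^2\le C/m+\tilde O(\sigma)$. Consequently

$$\frac1m\sum_{i\in I}M_i(u)=\tilde O(\Omega^{-1/2})\|u\|\qquad\text{for all }u\in H.$$

Let $D=d(\mu,\theta)$, and move $\mu$ so that $u=\mu-\theta$ has $\|u\|\le2D$. For $i\in I$, the suprema of $\langle v_i,g\mu\rangle$ and $\langle\theta,g\mu\rangle$ differ by at most $M_i(\theta)+M_i(u)$. Hence

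$$d^2(\mu,v_i)-d^2(\theta,v_i)\ge D^2-4M_i(\theta)-2M_i(u).$$

For $i\notin I$, this difference is at least $-CD$ by the triangle inequality. Lemma 4.2(4) now yields

$$\varphi(\mu)-\varphi(\theta)\ge\tfrac12D^2-\tilde O(\Omega^{-1/2}D+\Omega^{-1}),$$

which is at least $r^2/4$ when $D\ge r$. ■

### 5.2 Expansion in the Inside Region

**Lemma 5.2.** *W.o.p., uniformly over $u\in\mathcal B$,*

$$\varphi(\theta+u)-\varphi(\theta)=\|u\|^2-\Phi(u)+\tilde O\big(\Omega^{-1-\delta}\|u\|+\Omega^{-2-2\delta}\big).$$

**Proof.** *One image.* Let $i\in I$. Uniformly in $g$,

$$\langle v_i,g(\theta+u)\rangle=\|\theta\|^2-\tfrac12\|g\theta-\theta\|^2+O(r).$$

By (G1), the maximum is attained at some $e^t$ with $|t|\le C\sqrt r\le\tau$. For $|t|\le\tau$, Taylor's formula gives

$$\begin{aligned}
\langle\theta,e^t\theta-\theta\rangle&=-\tfrac12|t|^2+O(|t|^3),&\qquad\langle\theta,e^tu-u\rangle&=O(r|t|^2),\\
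\langle z_i,e^t\theta-\theta\rangle&=\zeta_i\cdot t+\tilde O(\sigma|t|^2),&\langle z_i,e^tu-u\rangle&=Y_{i,t}(u)+\tilde O(\sigma|t|\,\|u\|).
\end{aligned}$$

The second estimate uses $u\perp A_t\theta$, and the third uses Lemma 4.2(2). The fourth uses $Z_i(f_k)=\tilde O(1)$ and $\langle f_k,\chi(e^tu-u)\rangle=\langle(e^{-t}-1)(\chi f_k),u\rangle$. Adding the four,

$$\langle v_i,(e^t-1)(\theta+u)\rangle=\zeta_i\cdot t-\tfrac12|t|^2+Y_{i,t}(u)+O(\tau|t|^2)+\tilde O(\sigma\|u\|^2).$$

Consider a maximizer of the left side, or of the first three terms on the right. Comparison with $t=0$ shows that

$$|t|^2\le C\big(|\zeta_i|^2+L_i(u)\big)+\tilde O(\sigma\|u\|^2).$$

Since $|\zeta_i|=\tilde O(\sigma)$, we obtain

$$d^2(\theta+u,v_i)-d^2(\theta,v_i)=\|u\|^2-2\langle z_i,u\rangle-2\Gamma_i(u)+O(\tau L_i(u))+\tilde O(\tau\sigma^2+\sigma\|u\|^2).\tag{5.4}$$

*Averaging.* Let $X_i(u)$ be any of $\langle z_i,u\rangle$, $|\langle z_i,u\rangle|$, $\Gamma_i(u)$ or $L_i(u)$. We claim that w.o.p., uniformly on $\mathcal B$,

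$$\frac1m\sum_{i\in I}X_i(u)=\mathbb EX_i(u)+\tilde O(n^{-1/2}\|u\|+\Omega^{-3}).\tag{5.5}$$

Fix a disc $B$ containing a neighborhood of the support of $\chi$. Then $|X_i(u)-X_i(u')|\le C\Theta_i\|u-u'\|_{C^2(B)}$, where

$$\Theta_i=\|\chi Z_i\|_{H^{-2}}+\sum_k|Z_i(f_k)|.$$

The law of $\Theta_i$ has Gaussian tails and does not depend on $\Omega$.

Every $u\in\mathcal B$ satisfies $|\partial^\alpha u|\le\Omega^{|\alpha|+1}$. So its Taylor polynomial of degree $C\Omega$ approximates it within $e^{-\Omega}$ in $C^2(B)$. These polynomials lie in a ball of radius $C\Omega^3$ in a space of dimension $O(\Omega^2)$. Hence $\mathcal B$ splits into $\exp(O(\Omega^2\log\Omega))$ cells of $C^2(B)$-diameter at most $\Omega^{-4}$.

In each cell choose a point whose $L^2$ norm is within $\Omega^{-4}$ of the infimum over the cell. At such a point $u$, the $X_i(u)$ are independent with sub-Gaussian norm $\tilde O(\sigma\|u\|)$. Hoeffding's inequality and a union bound give deviation $\tilde O(\sigma\|u\|\Omega/\sqrt m)$ at all chosen points. The Lipschitz bound extends this to (5.5).

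*Weights.* By (5.5), the averages of $L_i(u)$ and $|\langle z_i,u\rangle|$ are $\tilde O(\sigma\|u\|+\Omega^{-3})$. So by Lemma 4.2(4), the bound (5.5) also holds with weights $W_i$, at an extra cost $\tilde O(\sigma^2\|u\|)$. The indices outside $I$ have total weight $O(\Omega^{-1-\delta})$, and their squared distances change by $O(\|u\|)$.

Now sum (5.4), and use $n^{-1/2},\tau\sigma,r\sigma\le C\Omega^{-1-\delta}$ and $\tau\sigma^2\le C\Omega^{-2-2\delta}$. ■

### 5.3 Matching Bounds on the Alignment Gain

We use the Sudakov–Fernique inequality (Adler and Taylor, 2007, Theorem 2.2.3). It states that if two almost surely bounded Gaussian processes have the same mean function, and the first has the smaller increment variances, then the first has the smaller expected supremum.

We also need one derivative estimate. Let $\partial_\eta$ denote differentiation in $t$ along $\eta\in\mathbb R^3$. For $|t|\le\tau$ and $u\in PH$,

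$$\|\chi\,\partial_\eta e^tu\|=\|\chi A_\eta u\|+O(\tau\Omega|\eta|\,\|u\|).\tag{5.6}$$

Indeed, $\partial_\eta e^tu=e^tA_{\eta'}u$ with $\eta'=\eta+O(\tau|\eta|)$. The norm on the left therefore equals $\|(e^{-t}\chi)A_{\eta'}u\|$, and $e^{-t}\chi-\chi$ is $O(\tau)$ with support in $B$.

**Lemma 5.3.** *For $u\in PH$, we have $\Phi(u)\le\sigma^2Q(u)+C\tau\|u\|^2+\Omega^{-3}$.*

**Proof.** Integrate (5.6) along the segment from $t'$ to $t$ and square. This gives

$$\mathbb E\big(Y_t(u)-Y_{t'}(u)\big)^2\le\sigma^2\|\chi A_{t-t'}u\|^2+C\tau\|u\|^2|t-t'|^2.$$

The right side is a nonnegative quadratic form in $t-t'$. It is thus the variance of $\zeta'\cdot(t-t')$ for a centered Gaussian vector $\zeta'$, which we take independent of $\zeta$. Its trace is $\mathbb E|\zeta'|^2=\sigma^2Q(u)+3C\tau\|u\|^2$.

Apply Sudakov–Fernique conditionally on $\zeta$. The first maximum in $\Gamma(u)$ then has expectation at most

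$$\mathbb E\max_t\big\{(\zeta+\zeta')\cdot t-\tfrac12|t|^2\big\}=\tfrac12\mathbb E|\zeta|^2+\tfrac12\mathbb E|\zeta'|^2.$$

The second maximum is at least $\frac12|\zeta|^2\mathbf 1_{\{|\zeta|\le\tau\}}$, and $\mathbb E|\zeta|^2\mathbf 1_{\{|\zeta|>\tau\}}\le\Omega^{-3}$. ■

**Lemma 5.4.** *If $s\Lambda>1$, some $u_0\in\mathcal B$ with $\|u_0\|\le\sigma$ satisfies $\Phi(u_0)\ge\|u_0\|^2+c\sigma^2$.*

**Proof.** Let $(x_0,\omega_0)$ attain the maximum in (5.2). Take $a\in(0,1)$ and a real Schwartz function $\psi$ with $\|\psi\|=1$ and compact Fourier support. Put

$$f(x)=\sqrt2\,\psi(x)\cos(a\Omega\,\omega_0\cdot x).$$

For large $\Omega$ we have $f\in PH$, $\|f\|=1$ and $f\perp A_k\theta$. Moreover

$$\sigma^2Q(f)\longrightarrow\kappa:=s^2a^2\int\chi^2\psi^2\sum_k(\xi_k\cdot\omega_0)^2.$$

Fix $a$ close to $1$ and $\psi^2$ concentrated near $x_0$, so that $\kappa>1$.

Let $X_t=Z((1-\Pi)\chi e^tf)$. For $|t|\le1$, its derivatives of order $N$ have standard deviation $O(\Omega^N)$. Since $\|\Pi\chi\,\partial_\eta e^tf\|=O(|\eta|)$, estimate (5.6) gives

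$$\sigma^2\,\mathbb E|\nabla X_t|^2=\kappa+o(1)\qquad\text{uniformly for }|t|\le\tau.$$

Define

$$S=\sup_{|t|\le\tau}\frac{\sigma^2|\nabla^2X_t|}{1+\Omega|t|}.$$

On each cube of side $1/\Omega$, the embedding $W^{1,4}\subset L^\infty$ bounds the fourth moment of $\sup\sigma^2|\nabla^2X|$ by $C$. As $\sum_{k\in\mathbb Z^3}(1+|k|)^{-4}<\infty$, it follows that $\mathbb ES^4\le C$.

Take $u_0=\alpha\sigma f$ with $\alpha\in(0,1]$, so that $Y_t(u_0)=\alpha\sigma^2(X_t-X_0)$. Put $\eta=\alpha\sigma^2\nabla X_\zeta$. The event $\{|\zeta|,|\eta|\le\tau/2\}$ holds w.o.p., and by Cauchy–Schwarz its complement contributes $o(\sigma^2)$ to the expectations below. On this event, the choice $t=\zeta+\eta$ and Taylor's formula give

$$\Gamma(u_0)\ge Y_\zeta(u_0)+\tfrac12|\eta|^2-\alpha|\eta|^2S\,(1+\Omega|\zeta|+\Omega|\eta|).$$

Because $X$ is independent of $\zeta$, the first term has mean $o(\sigma^2)$ and the second has mean $\frac12\alpha^2\sigma^2(\kappa+o(1))$. By Hölder's inequality, the subtracted term has mean at most $C\alpha^3\sigma^2$. Thus

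$$\Phi(u_0)-\|u_0\|^2\ge\sigma^2\big((\kappa-1)\alpha^2-C\alpha^3-o(1)\big).$$

A small fixed $\alpha$ completes the proof. ■

### 5.4 Existence and Almost Sure Uniqueness

**Lemma 5.5.** *W.o.p., minimizers in (1.1) exist at every layer. They are exactly the sums $\mu=\sum_iW_ig_iv_i$ of largest norm, and in such a sum each $g_iv_i$ is a point of its orbit nearest to $\mu$.*

**Proof.** W.o.p., each $\hat v_i$ is continuous at the origin, with value $\int\theta_{[i]}+\sigma Z_i(\chi)>0$. Positive combinations of moved images inherit this property, so it suffices to treat one layer. With $\bar\mu=\sum W_ig_iv_i$,

$$\sum_iW_i\|g_iv_i-\mu\|^2=\|\mu-\bar\mu\|^2+\sum_iW_i\|v_i\|^2-\|\bar\mu\|^2.\tag{5.7}$$

We use the usual concentration-compactness argument. Take a maximizing sequence for $\|\bar\mu\|$, and pass to a subsequence on which each $g_i^{-1}g_l$ either converges or tends to infinity. This partitions the indices into groups $J$. The supremum of $\|\bar\mu\|^2$ equals $\sum_J\|\mu_J\|^2$, where $\mu_J$ is the limit of the recentered sum over $J$.

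Suppose there are two groups $J,J'$, and let $T_a$ be translation by $a$. As $\epsilon\to0$,

$$\int\langle\mu_J,T_a\mu_{J'}\rangle e^{-\epsilon|a|^2}\,da\longrightarrow\hat\mu_J(0)\,\hat\mu_{J'}(0)>0.$$

So some translation gives the two groups positive correlation. Joining them there, with the other groups far away, exceeds the supremum. Hence there is only one group, and the supremum is attained.

By (5.7), every sum of largest norm minimizes $\varphi$. Conversely, let $\mu$ be a minimizer. By (5.7), asymptotically optimal alignments to $\mu$ form a maximizing sequence with $\bar\mu\to\mu\ne0$. Their relative poses are bounded by the argument above. The poses themselves are then bounded, since otherwise a subsequence of $\bar\mu$ would tend weakly to zero. A limit gives the required representation.

Finally, the left side of (5.7) equals $\varphi(\mu)$ for such a representation. As all $W_i>0$, each alignment is optimal. ■

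**Lemma 5.6.** *Almost surely, at the first layer, all sums $\sum_iW_ig_iv_i$ of largest norm lie on one orbit.*

**Proof.** A locally Lipschitz real function on a separable Hilbert space is Gâteaux differentiable almost everywhere with respect to any nondegenerate Gaussian measure (Phelps, 1978).

Fix $i\ne j$ and condition on all images except $v=v_i$. The law of $v$ is a nondegenerate Gaussian on $PH$, because a nonzero band-limited function cannot vanish on an open set. Put $\gamma_l=e^{-\beta d^2(v_l,v_j)}$ for $l\ne i$, and define

$$h(v)=\sup_g\langle v,gv_j\rangle,\qquad y(v)=e^{-\beta d^2(v,v_j)}v,\qquad \Psi(v)=\sup_{(g_l)}\Big\|y(v)+\sum_{l\ne i}\gamma_lg_lv_l\Big\|^2.$$

Almost surely $h$ and $\Psi$ are differentiable at $v$, and then so is $y$.

Each orbit in question contains a point with $g_i$ equal to the identity. Up to the common normalization of the weights, this point is $y(v)+y_0$, where $y_0$ attains the supremum in $\Psi$. The function $\|y(\cdot)+y_0\|^2$ touches $\Psi$ from below at $v$, so

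$$\nabla\Psi(v)=2\,Dy(v)^*\big(y(v)+y_0\big).$$

This determines $y_0$ whenever $Dy(v)$ is invertible. Now $Dy(v)$ is a positive multiple of $\mathrm{Id}-\beta\,v\otimes\nabla_vd^2$. It is invertible unless $\beta q(v)=1$, where by homogeneity of $h$,

$$q(v):=2\|v\|^2-2h(v)=\langle v,\nabla_vd^2\rangle.$$

At a differentiability point with $\beta q(v)=1$, we have $\langle\nabla q(v),v\rangle=q(v)+2\|v\|^2>0$. So $q$ has nonzero derivative along some vector of a fixed eigenbasis of the covariance. On each line in that direction, such points are isolated in the level set and hence countable. By Fubini's theorem they have probability zero. ■

## 6 Proof of Convergence

### 6.1 Proof of the Clustering Theorem

For a template $\theta$, put

$$\|u\|_*=\|u\|+\sum_k\|A_ku\|,\qquad \mathcal U_\epsilon(\theta)=\{\theta+u:\ \|u\|_*\le\epsilon,\ \ u\perp A_k\theta\text{ for all }k\}.$$

These norms are equivalent for different templates, and they dominate the $H^1$ norm up to a constant. Conjugating $A_k$ by $e^t$ changes its coefficients by $O(|t|)$. Hence

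$$\|e^tv-\theta\|_*\le\|v-\theta\|_*+C|t|\qquad\text{whenever }|t|\le1\text{ and }\|v-\theta\|_*\le1.\tag{6.1}$$

**Proof Sketch.** Theorem 3.1(a) makes the first-layer error smaller than $1/\Omega$ by a power of $\Omega$. We can therefore afford one derivative, which places the features in a small set $\mathcal U_\epsilon$. On that set, alignment is a contraction, and two means differ by about the difference of their weights times the class diameter. Summing the displacements shows that the features stay in the set.

**Proof of Theorem 3.2.** Existence is Lemma 5.5. Align a first-layer mean with its template, and write it as $\theta+u=\sum W_ig_iv_i$. By Theorem 3.1(a), $\|u\|=\tilde O(\Omega^{-1-\delta})$, and so $R_1=\tilde O(\Omega^{-1-\delta})$.

Each $g_i$ maximizes $\langle gv_i,\theta+u\rangle=\langle g\theta_{[i]},\theta\rangle+o(1)$, so it lies in a fixed compact set by (G2). Lemma 4.2(1) then gives $\|A_k^Nu\|\le C_N\Omega^N$. By the spectral theorem and Hölder's inequality,

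$$\|A_ku\|\le\|u\|^{1-1/N}\|A_k^Nu\|^{1/N}=\tilde O\big(\Omega^{-\delta+(1+\delta)/N}\big).$$

For large fixed $N$, every first-layer feature therefore lies in $\mathcal U_{\epsilon_1}$ of its template, with $\epsilon_1=\Omega^{-\delta/2}$.

Suppose the features at layers $q\le p$ lie in $\mathcal U_{\epsilon_q}$ with $\epsilon_q\le2\epsilon_1$. Then $6\beta R_q^2\le\frac12$. Lemma 6.2 gives (3.2) at these layers, and hence $R_{q+1}\le R_q/2+C\ell$. It follows that $R_{p+1}\le R_1+C\ell$, and that we may take

$$\epsilon_{p+1}\le\epsilon_1+C\sum_{q\le p}(R_q+\ell)\le\epsilon_1+C(R_1+p\ell).$$

This is at most $2\epsilon_1$ as long as $p\ell\le\Omega^{-\delta}$. Induction proves (3.1) and (3.2).

Now let $K=1$, so that $\ell=0$. Uniqueness holds at the first layer by Theorem 3.1, and at later layers by Lemma 6.2 with $k=j$. The representatives satisfy $\|v_j^{(p+1)}-v_j^{(p)}\|\le2R_p$, and $\sum_{p\ge1}R_p\le2R_1$. They therefore converge to a common orbit within $4R_1$ of $v_j^{(1)}$. ■

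### 6.2 Alignment and Averaging Near a Template

**Lemma 6.1.** *There is $\epsilon_0>0$ with the following property. For $v,\mu\in\mathcal U_{\epsilon_0}(\theta)$, the orbit of $v$ has a unique point $\pi_v(\mu)$ nearest to $\mu$. It equals $e^tv$ with $|t|\le\|\mu-v\|$. For $\mu'\in\mathcal U_{\epsilon_0}(\theta)$,*

$$\|\pi_v(\mu)-\pi_v(\mu')\|\le\tfrac14\|\mu-\mu'\|,\qquad d(v,\mu)\ge\tfrac34\|v-\mu\|.$$

**Proof.** If $\|gv-\mu\|\le\|v-\mu\|$, then $\|g\theta-\theta\|\le4\epsilon_0$. By (G1), nearest points exist and their poses are $O(\epsilon_0)$.

Let $y,y'$ be points of the orbit nearest to $\mu,\mu'$, and write $y'=e^ty$ with $|t|\le C\epsilon_0$. Optimality gives $\langle A_ty,\mu\rangle=\langle A_ty',\mu'\rangle=0$.

Put $F(a)=\langle A_te^{at}y,\mu\rangle$ for $a\in[0,1]$. By (6.1), both $A_te^{at}y$ and $A_t\mu$ are within $C\epsilon_0|t|$ of $A_t\theta$. Hence

$$F'(a)=-\langle A_te^{at}y,A_t\mu\rangle\le-\tfrac12|t|^2.$$

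Using $F(0)=0$ and $\mu'-\mu\perp A_t\theta$, we obtain

$$\tfrac12|t|^2\le-F(1)=\langle A_t(y'-\theta),\mu'-\mu\rangle\le C\epsilon_0|t|\,\|\mu-\mu'\|.$$

Thus $|t|\le C\epsilon_0\|\mu-\mu'\|$, and $\|y-y'\|\le\|A_ty\|\le2|t|$. For small $\epsilon_0$, this proves uniqueness and the Lipschitz bound. The other two claims follow by taking $\mu'=v$, for which $y'=v$. ■

**Lemma 6.2.** *Suppose the current features satisfy $v_i\in\mathcal U_\epsilon(\theta_{[i]})$ for all $i$, with $\epsilon\le2\Omega^{-\delta/2}$. Let $R$ be their largest within-class distance. Then every minimizer of $\varphi_j$ has a representative $\mu$ with*

$$\|\mu-v_j\|\le2R+C\ell,\qquad \mu\in\mathcal U_{\epsilon+C(R+\ell)}(\theta_{[j]}).$$

*If $k$ is in the class of $j$ and $\mu'$ minimizes $\varphi_k$, then $d(\mu,\mu')\le6\beta R^2d(v_j,v_k)+C\ell$.*

**Proof.** Let $J$ be the class of $j$, and let $\theta$ be its template. Since $\beta\epsilon\to0$, the total weight outside $J$ is at most $C\ell$. Then $\varphi_j(\mu)\le\varphi_j(\theta)\le\epsilon^2+C\ell$, so $d(\mu,\theta)=o(1)$.

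Align $\mu$ with $\theta$, and write $\mu=\sum W_{ij}g_iv_i$ as in Lemma 5.5. By (G1), $g_i$ is within $o(1)$ of the identity for $i\in J$. By (G2), the other $g_i$ are bounded. Hence $\mu\in\mathcal U_{\epsilon_0}(\theta)$, and

$$\mu=\sum_{i\in J}w_i\,\pi_{v_i}(\mu)+E,\qquad\|E\|_*\le C\ell,\tag{6.2}$$

where $w$ is the weight vector renormalized on $J$.

Let $D=\max_{i\in J}\|\mu-v_i\|$. For $i,l\in J$, Lemma 6.1 gives $\|\pi_{v_i}(\mu)-v_i\|\le D/4$ and $\|v_i-v_l\|\le\frac43R$. By (6.2), $D\le D/4+\frac43R+C\ell$, so $D\le2R+C\ell$. The poses in (6.2) have $|t|\le D$, so (6.1) gives $\|\mu-\theta\|_*\le\epsilon+C(R+\ell)$.

Now subtract the identity (6.2) for $\mu'$, with weights $w'$ and remainder $E'$:

$$\mu-\mu'=\sum_{i\in J}(w_i-w_i')\big(\pi_{v_i}(\mu)-\mu\big)+\sum_{i\in J}w_i'\big(\pi_{v_i}(\mu)-\pi_{v_i}(\mu')\big)+E-E'.$$

Since $\|\pi_{v_i}(\mu)-\mu\|\le D$, this gives $\frac34\|\mu-\mu'\|\le2R\|w-w'\|_1+C\ell$.

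The softmax map is $1$-Lipschitz from $\ell^\infty$ to $\ell^1$. Indeed, its derivative along $x$ has $\ell^1$ norm $\sum_iw_i|x_i-\sum_lw_lx_l|$, which is at most the $w$-standard deviation of $x$. Therefore

$$\|w-w'\|_1\le\beta\max_{i\in J}|d^2(v_i,v_j)-d^2(v_i,v_k)|\le2\beta R\,d(v_j,v_k).$$

Substituting this bound completes the proof. ■

## References

- [IA] *Invariant Attention: Provable Clustering Under Transformations.* Manuscript.
- [TST] *Two Sharp Thresholds in Cyclic Multireference Alignment: Shift Recovery and SDP Tightness.* arXiv:2612.24913, 2026.
- R. Adler and J. Taylor. *Random Fields and Geometry.* Springer, 2007.
- J. Bigot and B. Charlier. On the consistency of Fréchet means in deformable models for curve and image analysis. arXiv:1010.0427, 2010.
- M. Á. Carreira-Perpiñán. Fast nonparametric clustering with Gaussian blurring mean-shift. *ICML*, 2006.
- L. Devilliers, S. Allassonnière, A. Trouvé and X. Pennec. Template estimation in computational anatomy: Fréchet means in top and quotient spaces are not consistent. arXiv:1608.03703, 2016.
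- D. Groisser, S. Jung and A. Schwartzman. A genericity property of Fréchet sample means on Riemannian manifolds. arXiv:2309.13823, 2023.
- N. Miolane, S. Holmes and X. Pennec. Template shape estimation: correcting an asymptotic bias. arXiv:1610.01502, 2016.
- D. Mixon, T. Needham and N. Willey. Certifiably correct Fréchet means in orbit spaces. arXiv:2610.24191, 2026.
- R. Phelps. Gaussian null sets and differentiability of Lipschitz map on Banach spaces. *Pacific J. Math.* 77, 1978.
- A. Stewart and N. Grigorieff. Noise bias in the refinement of structures derived from single particles. *Ultramicroscopy* 102, 2004.
- R. Yamasaki and T. Tanaka. Convergence analysis of blurring mean shift. arXiv:2402.15146, 2024.
- J. Yin and S. Ling. Statistical analysis of the structure from noise phenomenon in generalized Procrustes problems. arXiv:2611.13546, 2026.
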